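# LANDSCAPES OF HYPOTHESES: STATISTICAL QUERIES CHARACTERIZE TRAP-FREE HILL CLIMBING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error landscape of a learning problem depends on how its hypotheses are encoded. We ask which concept classes have *some* encoding with a good landscape. Hypotheses are bit strings, an abstention counts as an error, and hill climbing flips a random bit whenever this does not increase the training error. For samples of $t$ examples with $n$ input bits, we allow encodings of length $\mathrm{poly}(n,\log t)$. When the cost of evaluating a hypothesis is unrestricted, we prove an exact characterization. A class has an encoding on which hill climbing fits every realizable sample, from every start, in polynomially many steps if and only if its distribution-free statistical query complexity is polynomial. Both conditions are equivalent to the existence of an encoding whose level sets expand. For parities, every encoding of polynomial length has a polynomially larger sample, and a start, from which a constant fraction of the examples remain misclassified for exponentially many steps. A uniformly random start is strictly more powerful: with efficiently evaluable encodings, it succeeds exactly for the efficiently PAC learnable classes.

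## 1 INTRODUCTION

A learner that makes small edits to its hypothesis moves on a graph whose vertices are hypotheses and whose heights are training errors. The geometry of this landscape is often used to explain why a problem is easy or hard. Connected sublevel sets and the absence of bad local minima are taken as signs of tractability, and barriers as signs of hardness.

Anonymous (2026) studies this geometry through *reconfiguration*. A concept class comes with an encoding by bit strings, a move flips one bit, and the question is whether two hypotheses are joined by a path of low error. That paper shows that the answer is always yes on landscapes with no bad local minimum and connected minimizers. It also asks for a *landscape dichotomy*, a structural property that separates the tractable cases from the rest.

A landscape, however, belongs to an encoding, while learnability belongs to a class. A barrier may vanish when the same hypotheses are written differently, or when further hypotheses are admitted. To learn what geometry says about a class, one has to range over its encodings. We therefore ask which classes have an encoding on which local search never gets trapped.

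Long encodings can memorize the sample, so we consider encodings much shorter than the sample, for which fitting implies generalization. The answer is then a known complexity measure, the statistical query complexity of Kearns (1998). The traps that survive every such re-encoding occur exactly for the classes that are hard for statistical queries.

### 1.1 Our Results

Instances are strings of $n$ bits. A *parameterization* assigns to each $w\in\{0,1\}^m$ a hypothesis $h_w$ with values in $\{0,1,\bot\}$. The value $\bot$ is always an error, as a tie is in the halfspace model of Anonymous (2026). The hypotheses need not belong to the class. A parameterization may depend on $n$ and on a bound $t$ on the sample size, but not on the sample. It is *compact* if $m\le\mathrm{poly}(n,\log t)$. *Hill climbing* repeatedly resamples a random bit and keeps the result unless the error count increases. Section 2 gives the definitions.

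**Connectivity.** Once the encoding may be chosen, connectivity distinguishes no class from another.

**Proposition 1.1.** *The hypotheses of any parameterization with $m$ bits have a parameterization with $2m+1$ bits in which every nonempty sublevel set of every sample is connected.*

**The dichotomy.** The useful notion is quantitative. Call the landscape of a sample *$\phi$-expanding* if, for every $j\ge1$ and every set $U$ of strings with exactly $j$ errors, at least $\phi|U|$ members of $U$ have a neighbor outside $U$ with at most $j$ errors. The case $\phi=1$ says that there is no bad local minimum. Smaller values of $\phi$ allow plateaus.

Let $\mathrm{sq}(\mathcal C)$ be the least $q$ such that $q$ statistical queries of tolerance $1/q$ suffice to learn $\mathcal C$ to error $1/4$ under every distribution.

**Theorem 1.2.** *Let $\mathcal C_n$ be a class of Boolean functions on $\{0,1\}^n$ for each $n$. If parameterizations may abstain and need not be efficiently evaluable, the following are equivalent.*

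1. *$\mathrm{sq}(\mathcal C_n)\le\mathrm{poly}(n)$.*
2. *In some compact parameterization, every realizable sample of size at most $t$ has a $1/\mathrm{poly}(n,t)$-expanding landscape.*
3. *In some compact parameterization, on every such sample and from every start, hill climbing reaches zero error within $\mathrm{poly}(n,t)$ steps with probability at least $1/2$.*
4. *Statement 3 holds with "at most $t/10^5$ errors" in place of "zero error."*

The two substantial implications have the following quantitative forms.

**Theorem 1.3.** *Let $q=\mathrm{sq}(\mathcal C)$. For every $t\ge2$ there is a parameterization, using abstentions, with $m=O(n^2q^4\log^5(nqt))$ bits in which every realizable sample of size at most $t$ has a $1/\mathrm{poly}(n,q,t)$-expanding landscape.*

**Theorem 1.4.** *There is an absolute constant $C$ with the following property. Suppose that in some parameterization with $m$ bits, on every realizable sample of size at most $t$ and from every start, hill climbing reaches at most $t/10^5$ errors within $T$ steps with probability at least $1/2$. If $t\ge Cm(m+\log T)$, then $\mathrm{sq}(\mathcal C)\le(tT)^C$.*

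Theorem 1.4 uses no complexity assumption. It turns statistical query lower bounds into traps in all short encodings at once.

**Corollary 1.5.** *Halfspaces on $\{0,1\}^n$ and decision lists satisfy the statements of Theorem 1.2. Decision trees and DNF formulas of size $n$ do not. For parities there is $c>0$ such that the following holds for large $n$. If $Cm(m+n)\le t\le2^{cn}$, then every parameterization with $m$ bits has a realizable sample of size at most $t$ and a start from which, with probability more than $1/2$, hill climbing keeps more than $t/10^5$ errors for $\lfloor2^{cn}\rfloor$ steps.*

**Random starts.** Parities are efficiently learnable, and a good encoding lets a random start avoid their traps. The same is true of every efficiently learnable class.

**Theorem 1.6.** *A class is efficiently PAC learnable if and only if it has a compact, efficiently evaluable parameterization in which, on every realizable sample of size at most $t$, hill climbing from a uniformly random start reaches zero error within $\mathrm{poly}(n,t)$ steps with probability at least $1/2$. The parameterization can be chosen never to abstain.*

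### 1.2 Our Techniques

**Volume as an objective.** On a plateau, hill climbing is a symmetric random walk, so it drifts toward regions that contain more strings. We make this drift run a learner. A *probe* is a hash function that forces an abstention on a sparse set of instances. The fraction of probes that miss the sample measures an additive function of the sample. From a statistical query learner we build a tree of such functions in which progress is possible at every node, however that node was reached. The encoding rewards depth in the tree by freeing unused bits. If the start claims progress that the sample does not support, its probes have so little freedom that returning to the root gains volume.

**Resampling the data.** Statistical queries cannot simulate hill climbing directly, because exact comparisons of error counts can reveal individual examples. We instead simulate a walk whose sample is redrawn at each step from the examples it currently gets right. After a long run, this process is almost stationary even if its sample is frozen. The assumption that there are no traps then forces it to propose inexpensive corrections for most examples. We accumulate these corrections until a short hypothesis can retain them all only by generalizing.

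**Paying for queries with errors.** From a random start, a record written into the string stays there if it strictly reduces the error. We attach the correction of one training error to each step of a computation. Two steps suffice to decide whether the sample has an example with a given label in a given region, and such queries suffice to run a PAC learner.

### 1.3 Other Related Work

**Evolvability.** The closest earlier results concern the model of Valiant (2009). Feldman (2008; 2009) identified its power with correlational statistical queries for Boolean loss, and with all statistical queries for nonlinear losses. There the mutation distribution is designed by the learner, selection has a tolerance, and the general simulations may let the loss increase. Monotone evolution is known for statistical query learnable classes under a fixed distribution with quadratic loss (Feldman, 2012), and for large-margin halfspaces under all distributions with suitable nonlinear losses (Feldman, 2011). Our mutations are uniform bit flips, the error count never increases, and one encoding serves all samples and starts. We do use exact error counts, so our theorems are not statements about Valiant's model.

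**Universality of gradient methods.** Abbe & Sandon (2020) and Abbe et al. (2021) simulate learning algorithms by gradient descent on designed networks with designed initializations. They obtain PAC or statistical query learning according to batch size and precision. In our results precision is exact throughout, and the start decides between the two.

**Barriers and hardness.** Lower bounds for local Markov chains, such as that of Jerrum (1992), usually fix a state space, and enlarging it can remove the obstruction (Gheissari et al., 2025). Bandeira et al. (2022) and Chen et al. (2025) relate free-energy criteria to low-degree and statistical query hardness in families of detection problems. Theorem 1.2 instead ranges over all compact encodings and holds for every concept class.

**Borrowed tools.** Appendix A combines boosting (Freund & Schapire, 1997) with the multiplicative-weights simulation of statistical queries (Hardt & Rothblum, 2010; Feldman, 2017). Driving a reversible computation by entropy goes back to Bennett (1982). Appendix B uses planting (Achlioptas & Coja-Oghlan, 2008) and locally stationary distributions (Liu et al., 2024).

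### 1.4 Discussion

Three natural meanings of a good landscape give three different answers. Connectivity can always be arranged. Success from a random start, with efficient evaluation, is PAC learning. Success from every start is statistical query learning. The last classification also differs from that of reachability in a fixed encoding: parities are the tractable example of Anonymous (2026), and here they have traps in every short encoding.

The encodings we construct are existence proofs and are not proposed as practical architectures. In particular, the encoding of Theorem 1.3 is not claimed to be efficiently evaluable.

### 1.5 Open Problems

**Efficient evaluation.** Does an efficient statistical query learner always give an efficiently evaluable encoding in Theorem 1.3?

**Abstentions.** Theorem 1.4 holds with or without abstentions, but Theorem 1.3 uses them. We do not know the dichotomy for hypotheses that never abstain.

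**Longer encodings.** Corollary 1.5 forces $m=\Omega(\sqrt t)$ for trap-free encodings of parities when $t$ is a large polynomial in $n$. Is a nearly linear length necessary?

### 1.6 Paper Organization

Section 2 fixes the definitions and proves Proposition 1.1. Appendix A proves Theorem 1.3. Appendix B proves Theorem 1.4 and deduces Theorem 1.2 and Corollary 1.5. Appendix C proves Theorem 1.6. Constants and auxiliary notation are local to each appendix.

## 2 PRELIMINARIES

### 2.1 Samples, Parameterizations, and Hill Climbing

Let $X=\{0,1\}^n$, and let $Z=X\times\{0,1\}$ be the set of *examples*. A *sample* is a finite sequence of examples, with repetitions allowed. A sample, set, or distribution is *realizable* if one concept of $\mathcal C$ agrees with all its examples.

**Definition 2.1** (Parameterization). A parameterization is a map $\mathsf E:\{0,1\}^m\times X\to\{0,1,\bot\}$ with $m\ge1$. Write $h_w=\mathsf E(w,\cdot)$ and $\mathrm{Err}(w)=\{(x,y):h_w(x)\ne y\}$. The *error count* $e_S(w)$ is the number of terms of $S$ in $\mathrm{Err}(w)$, and the *version space* is $V(S)=\{w:e_S(w)=0\}$. A family of parameterizations, one for each $n\ge1$ and $t\ge2$, is *compact* if $m\le\mathrm{poly}(n,\log t)$. It is *efficiently evaluable* if one algorithm computes $m$ and $\mathsf E$ in time $\mathrm{poly}(n,t)$.

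**Definition 2.2** (Hill climbing). A *proposal* from $w$ replaces a uniformly random coordinate by a fair bit. Hill climbing on $S$ accepts a proposal $w'$ exactly when $e_S(w')\le e_S(w)$.

### 2.2 Learning Models

A *statistical query* to a distribution $D$ on $Z$ is a function $\psi:Z\to[0,1]$. An oracle of tolerance $\tau$ may return any number within $\tau$ of $\mathbb E_D\psi$.

**Definition 2.3** (Statistical query complexity). The number $\mathrm{sq}(\mathcal C)$ is the least integer $q\ge1$ for which a randomized algorithm has the following guarantee. For every realizable $D$ and every oracle of tolerance $1/q$, it makes at most $q$ queries and, with probability at least $2/3$, outputs a Boolean function of error at most $1/4$ under $D$. Its running time is unrestricted.

A class is *efficiently PAC learnable* if an algorithm, given independent examples from any realizable $D$, outputs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$ a circuit whose error is at most $\epsilon$ with probability at least $1-\delta$.

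### 2.3 Registers and Patches

A *register* for an $r$-bit value consists of two $r$-bit strings and a selector bit. Its *value* is the selected string. All values are represented equally often.

**Lemma 2.4.** *Any two contents of a register are joined by a single-bit path on which the value is always the initial or the final value.*

*Proof.* Write the final value into the unselected string and flip the selector. Write the final value into the other string as well. Then set the selector, and afterwards the unselected string, as required. □

*Proof of Proposition 1.1.* Store the whole parameter string in one register and apply Lemma 2.4. □

Let $\mathbb F$ be a field of characteristic two with $|\mathbb F|>nt$, and put $p_x(\xi)=\sum_ix_i\xi^{i-1}$. For $x\ne x'$, the polynomials $p_x$ and $p_{x'}$ agree at fewer than $n$ points. A *patch* is a triple $(\xi,v,y)\in\mathbb F^2\times\{0,1\}$. Applying it to a hypothesis sets the prediction to $y$ on $\{x:p_x(\xi)=v\}$.

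Given $x$ and at most $t$ other instances, some $\xi$ separates $x$ from all of them. Hence **any one error on a realizable sample of size at most $t$ can be corrected by a patch that affects no other instance of the sample.**

## REFERENCES

E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

Anonymous. Reconfiguration of hypotheses: A connectivity perspective on learning. Submitted to ICLR 2027, 2026.

A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.

C. Bennett. The thermodynamics of computation: A review. *International Journal of Theoretical Physics*, 21, 1982.

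A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

S. Chen, T. Misiakiewicz, I. Zadik, and P. Zhang. An optimized Franz–Parisi criterion and its equivalence with SQ lower bounds. *NeurIPS*, 2025.

V. Feldman. Evolvability from learning algorithms. *STOC*, 2008.

V. Feldman. Robustness of evolvability. *COLT*, 2009.

V. Feldman. Distribution-independent evolvability of linear threshold functions. *COLT*, 2011.

V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *Journal of Computer and System Sciences*, 78, 2012.

V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

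Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

R. Gheissari, A. Jagannath, and Y. Xu. Finding planted cliques using gradient descent. *SIAM Journal on Mathematics of Data Science*, 2025.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

P. Indyk. A small approximately min-wise independent family of hash functions. *Journal of Algorithms*, 38, 2001.

M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 3, 1992.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

G. Lawler and A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality. *Transactions of the AMS*, 309, 1988.

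K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

L. Valiant. Evolvability. *Journal of the ACM*, 56, 2009.

## A FROM STATISTICAL QUERIES TO EXPANSION

Fix $t\ge2$, and put $q=\mathrm{sq}(\mathcal C)$, $\tau=1/q$ and $\gamma=\tau^2/(8(n+1))\le1/16$. For a function $f$ on $Z$ and a set $S\subseteq Z$, write $f(S)=\sum_{z\in S}f(z)$.

### A.1 A Tree of Potentials

We first replace the learner by a structure that makes progress from every state.

**Lemma A.1.** *There is an infinite rooted $N$-ary tree, where $N=O(nqt)$ is a power of two, whose nodes $u$ carry Boolean hypotheses $h_u$ and functions $f_u:Z\to(0,\infty)$ with the following properties.*

1. *At the root, $f_u\le2$.*
2. *If $h_u$ errs on $z$, then $f_u(z)\ge1$.*
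3. *For every realizable set $S$ of size at most $t$, every node $u$ has a child $u'$ with $f_{u'}(S)\le(1-\gamma)f_u(S)$.*

*Proof.* A node holds a list of Boolean hypotheses and a distribution $Q$ of full support on $Z$. At the root the list is empty and $Q$ is uniform. Let $h_u$ be the majority vote of the list, with ties broken arbitrarily. Let $\omega(z)=2^{i-j}$, where $i$ members of the list err on $z$ and $j$ do not. Put
$$f_u(z)=\omega(z)\left(1+\frac{\ln(1/Q(z))}{14(n+1)}\right).$$
The bracket is at least $1$, and it is at most $15/14$ when $Q$ is uniform. This gives properties 1 and 2.

Fix a node. For a choice of the learner's coins, its *$Q$-run* is the run in which each query $\psi$ is answered by $\mathbb E_Q\psi$. For a nonempty $S$ as in property 3, let $D$ be the distribution on $S$ proportional to $\omega$. Call the coins *useful for $S$* if the $Q$-run asks a query with $|\mathbb E_Q\psi-\mathbb E_D\psi|>\tau$, or outputs a hypothesis of $D$-error at most $1/4$.

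Random coins are useful with probability at least $2/3$. To see this, apply the learner's guarantee to the oracle that returns $\mathbb E_Q\psi$ when this is a valid answer for $D$, and $\mathbb E_D\psi$ otherwise. There are at most $2^{(n+2)t}$ sets $S$. By a union bound, some collection of $(n+2)t$ choices of coins contains a useful one for every $S$.

The node has the following children, padded by repetition to $N$.

- One child resets $Q$ to uniform.
- For each query of each chosen $Q$-run, and for $\psi$ equal to that query or to one minus it, a child replaces $Q$ by $Q'\propto Qe^{4\tau\psi}$.
- For each chosen $Q$-run, a child appends its output to the list and resets $Q$ to uniform.

Property 3 is trivial for empty $S$. Otherwise put $H=\mathbb E_D\ln(1/Q)$, so that $f_u(S)=\omega(S)\bigl(1+H/(14(n+1))\bigr)$. If $H>2(n+1)$, the first child multiplies $f_u(S)$ by at most $15/16$.

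Assume then that $H\le2(n+1)$, and take useful coins. If their run has an inaccurate query, some child has $\mathbb E_D\psi-\mathbb E_Q\psi>\tau$. By Hoeffding's lemma, it changes $H$ by
$$\ln\mathbb E_Qe^{4\tau\psi}-4\tau\mathbb E_D\psi\le2\tau^2-4\tau^2=-2\tau^2.$$
This multiplies $f_u(S)$ by at most $1-2\tau^2/(16(n+1))=1-\gamma$. Otherwise the output of the run has error at most $1/4$. Appending it multiplies $\omega(S)$ by at most $2\cdot\frac14+\frac12\cdot\frac34=\frac78$, and hence $f_u(S)$ by at most $\frac78\cdot\frac{15}{14}=\frac{15}{16}$. □

### A.2 The Parameterization

Choose $L=O(\gamma^{-1}\log(nqt))$ large enough that, with
$$b=\lceil\log_2(N+L)\rceil+5,\qquad B=(2b(L+1))^2,\qquad a_\ell=\frac{(1-\gamma)^{-\ell}}{2tB},$$
we have $a_L\ge1$. Take $4nt^2B\le|\mathbb F|<8nt^2B$. A *path* $u\in\{1,\dots,N\}^L$ names a node at depth $L$, and $u|\ell$ denotes its ancestor at depth $\ell$.

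A *seed* is a triple $(\alpha,\beta,\xi)\in\mathbb F^3$. Identify $\mathbb F$ with $\{1,\dots,|\mathbb F|\}$. Given a path $u$, the seed *covers* $(x,y)$ *at level* $\ell\ge1$ if
$$\alpha p_x(\xi)+\beta\le|\mathbb F|\,a_\ell f_{u|\ell}(x,y).$$
At level $0$ it covers nothing.

The parameter string consists of the following registers:

- two paths $u^0,u^1$, with one register for each entry;
- $G=bL$ *guards*, each holding one bit;
- $G+1$ patches;
- $B+1$ *probes*, each holding a seed;
- a *control*, holding a side $\sigma\in\{0,1\}$ and a mode.

The mode is either *off* or a triple $(\ell,\ell',i)$ with $0\le\ell,\ell'\le L$ and $0\le i\le B$. Spare values of the mode mean off. The *toll* of a triple is
$$\left\lceil b\Bigl(L-\bigl(1-\tfrac iB\bigr)\ell-\tfrac iB\ell'\Bigr)\right\rceil\in\{0,\dots,G\}.$$
Let $c$ be the number of leading zeros among the guards. A string is *searching* if its mode is a triple with toll at most $c$, and *idle* otherwise.

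An idle string predicts by $h_{u^\sigma}$ with the first $c$ patches applied in order.

In a searching string, let $g$ be $h_{u^\sigma}$ with all $G+1$ patches applied in order. The probes refer to the other path $u=u^{1-\sigma}$. Probes $1,\dots,i$ are at level $\ell'$, probe $i+1$ is ignored, and the remaining $B-i$ probes are at level $\ell$. The string predicts $\bot$ at $x$ if one of these $B$ probes covers $(x,g(x))$, and it predicts $g(x)$ otherwise.

There are $O(B)$ registers of $O(\log(nqt))$ bits each. Hence $m=O(n^2q^4\log^5(nqt))$.

### A.3 Expansion inside Version Spaces

Fix a realizable set $S$ of size at most $t$. Let $\pi(u,\ell)$ be the fraction of seeds that cover no example of $S$ at level $\ell$, and put
$$W(u,\ell)=2^{b\ell}\pi(u,\ell)^B.$$
This quantity will measure the volume available at level $\ell$.

**Lemma A.2.** *For every path $u$ and level $\ell$, one of the following holds.*

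1. *$\ell=L$ and $h_u$ is consistent with $S$.*
2. *$\ell<L$, and $W(u',\ell+1)\ge2^{b-4}W(u,\ell)$ for some $u'$ that agrees with $u$ outside entry $\ell+1$.*
3. *$\ell\ge1$ and $W(u,0)\ge2^bW(u,\ell)$.*

*Proof.* Put $s=a_\ell f_{u|\ell}(S)$. We claim that if $s\le B^{-1/2}$, then
$$1-s\le\pi(u,\ell)\le1-s+1/B.\tag{1}$$
At level $0$ this holds because $\pi=1$ and $s\le1/B$. At other levels, each hash value $\alpha p_x(\xi)+\beta$ is uniform. Two distinct instances have independent hash values given $\xi$, except for a fraction at most $n/|\mathbb F|$ of the $\xi$. By the first two Bonferroni inequalities, the probability of covering an example of $S$ lies between $s-s^2/2-2nt^2/|\mathbb F|$ and $s$. This proves (1).

Suppose $s>B^{-1/2}$, so that $\ell\ge1$. Lowering the covering thresholds proportionally until $s=B^{-1/2}$ can only increase $\pi$. The same calculation therefore gives $\pi\le1-B^{-1/2}/2$. Then $\pi^B\le2^{-b(L+1)}$ and $W(u,\ell)\le2^{-b}$. Since $W(u,0)=1$, case 3 holds.

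Suppose $s\le B^{-1/2}$. If $\ell=L$, then $f_u(S)<1$, and Lemma A.1 gives case 1. Otherwise Lemma A.1 gives a child whose value of $s$ is no larger. By (1), its fraction $\pi'$ satisfies $\pi'\ge\pi-1/B\ge\pi(1-2/B)$. Since $(1-2/B)^B\ge1/16$, case 2 holds. □

**Lemma A.3.** *Let $z\notin S$ be an example such that $S\cup\{z\}$ is realizable, and let $U\subseteq V(S)$ consist of strings that err on $z$. Then at least $|U|/\mathrm{poly}(n,q,t)$ members of $U$ have a single-bit neighbor in $V(S)\setminus U$.*

*Proof.* A *move* changes the contents of one register arbitrarily. Every string has polynomially many moves. Let $\partial U$ be the set of members of $U$ that have a move into $V(S)\setminus U$. Write $\lesssim$ for inequality up to a factor $\mathrm{poly}(n,q,t)$.

By Lemma 2.4, each $w\in\partial U$ is within one move of a member of $U$ that has a single-bit neighbor in $V(S)\setminus U$. It therefore suffices to prove $|U|\lesssim|\partial U|$.

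*Idle strings.* From an idle string of $V(S)$, set the mode to off. Then set patch $c+1$ to a patch that corrects $z$ and affects no instance of $S$. Neither move changes the hypothesis.

If $c<G$, set guard $c+2$ to one, if it exists, and then set guard $c+1$ to zero. If $c=G$, set the mode to $(0,0,0)$. In both cases the only effect is to apply patch $c+1$. So four moves inside $V(S)$ lead out of $U$. Every idle member of $U$ is thus within a bounded number of moves of $\partial U$, and the number of such members is $\lesssim|\partial U|$.

*Cells.* Partition the searching strings of $V(S)$ into nonempty *cells*, according to the values of the control, the paths and the patches. Call a cell *pure at level $\ell$* if its mode is $(\ell,\ell,0)$.

Within a cell, $g$ is fixed. It is consistent with $S$, because an abstention never corrects an error. A cell is therefore a *box*, meaning a product of sets of contents, one for each register. Its remaining conditions are that the guards required by the toll are zero and that each probe in use covers no example of $S$. Up to a common normalization, a pure cell has size $W(u,\ell)$, and a cell of mode $(\ell,\ell',i)$ has size between one half of and all of
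$$W(u,\ell)^{1-i/B}\,W(u,\ell')^{i/B}.\tag{2}$$

*Routes.* Let $A,A'\subseteq V(S)$ be nonempty boxes that differ in one factor. Resampling that register turns a uniform element of $A$ into a uniform element of $A'$ by one move. Hence
$$\frac{|U\cap A|}{|A|}\le\frac{|U\cap A'|}{|A'|}+\frac{|\partial U\cap A|}{|A|}.\tag{3}$$

A *route* from a cell $A$ is a sequence of $O(B)$ boxes $A=A_0,A_1,\dots,A_r$ in $V(S)$ with three properties. Consecutive boxes differ in one factor. Every box has size at least $|A|/(4|\mathbb F|^3)$. The patches, and all path entries but at most one, keep their values. Summing (3) along a route gives
$$|U\cap A|\le\frac{|A|}{|A_r|}\,|U\cap A_r|+4|\mathbb F|^3\sum_{j<r}|\partial U\cap A_j|.\tag{4}$$
If we choose at most one route from each cell, the third property shows that every string lies on only polynomially many of them. The last terms of (4) then sum to $\lesssim|\partial U|$.

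We claim that a cell of mode $(\ell,\ell',i)$ has a route to the pure cell at whichever of the levels $\ell,\ell'$ has the larger $W$. To pass from $i$ to $i+1$, first restrict the ignored probe to the seeds allowed at level $\ell'$. The toll changes by at most one, since $bL\le B$; if it rises, restrict one more guard to zero. Then change the control, and lift the restrictions on the newly ignored probe and on any guard no longer required. The restrictions lose a factor of at most $2|\mathbb F|^3$. Passing from $i$ to $i-1$ is symmetric.

Move $i$ in a direction in which (2) does not decrease. If this ends at $i=0$, replace $\ell'$ by $\ell$. If it ends at $i=B$, replace $\ell$ by $\ell'$ and move $i$ back to $0$, which now leaves (2) constant. Every cell visited has at least half the original size. This proves the claim.

*Summation.* Let $M$ be the number of members of $U$ in pure cells. Apply Lemma A.2 to each pure cell $A$.

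In case 1 the toll is zero. Set the first guard to one, and then set the control to side $1-\sigma$ and mode off. These moves stay in $V(S)$ and reach an idle string with hypothesis $h_u$. By the argument for idle strings, all cells of this kind together contribute $\lesssim|\partial U|$ to $M$.

In case 2, change entry $\ell+1$ of $u$, which does not affect the hypothesis, and set the mode to $(\ell,\ell+1,0)$. In case 3, set the mode to $(\ell,0,0)$. In both cases the claim completes a route to a pure cell $A^+$ with $|A^+|\ge2^{b-4}|A|$. A given pure cell equals $A^+$ for at most $N+L$ cells $A$. Summing (4) gives
$$M\le(N+L)2^{4-b}M+\mathrm{poly}(n,q,t)\,|\partial U|.$$
The coefficient of $M$ on the right is at most $1/2$, so $M\lesssim|\partial U|$.

Finally, the claim routes every other cell to a pure cell of at least half its size, with the same paths and patches. Each pure cell receives polynomially many such routes. By (4), these cells contain $\lesssim M+|\partial U|$ members of $U$. Hence $|U|\lesssim|\partial U|$. □

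*Proof of Theorem 1.3.* Fix a realizable sample of size at most $t$, and a set $U$ of strings with exactly $j\ge1$ errors. Partition $U$ according to the set $S$ of sample examples that a string gets right. Each part $U_S$ satisfies Lemma A.3, with $z$ any sample example outside $S$. A string of $V(S)\setminus U_S$ either has fewer than $j$ errors, or gets exactly the examples of $S$ right. In both cases it lies outside $U$ and has at most $j$ errors. Summing over the parts proves the theorem. □

### A.4 From Expansion to Hill Climbing

**Lemma A.4.** *On a $\phi$-expanding landscape of a sample of size at most $t$, hill climbing from any start reaches zero error in $O(tm^3/\phi^2)$ expected steps.*

*Proof.* Restrict the transition matrix to the strings with exactly $j\ge1$ errors. The restriction is symmetric and substochastic. Its diagonal entries are at least $1/2$, so its eigenvalues are nonnegative. From a uniform element of any nonempty subset, the chain leaves that subset in one step with probability at least $\kappa=\phi/(2m)$.

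Cheeger's inequality for killed chains (Lawler & Sokal, 1988) then bounds the largest eigenvalue by $1-\kappa^2/2$. From any start, the chain remains at this level for $s$ steps with probability at most $2^{m/2}e^{-s\kappa^2/2}$. So each of the at most $t$ levels takes $O(m/\kappa^2)$ expected steps. □

## B FROM TRAP-FREE LANDSCAPES TO STATISTICAL QUERIES

Assume the hypotheses of Theorem 1.4, and fix a realizable distribution $D$. Put
$$\theta=4\bigl(m+\ln(100T)\bigr),\qquad K=200(m+5),\qquad A=\frac t{400},\qquad B=\frac t{10K},\qquad p=\frac1{300tT}.$$
For a large enough $C$ we have $B\ge60\theta$ and $t\ge10^5$.

### B.1 The Averaged Chain

Fix a string $w$ and a measure $\Lambda$ on the support of $D$, with $\Lambda\ge AD$ and $\Lambda(Z)\le t/8$. The *energy* of a string is $\mathcal E(v)=\Lambda(\mathrm{Err}(v))$.

The *averaged chain* makes the proposals of Definition 2.2 and accepts $v\to v'$ with probability
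$$\exp\bigl(-\Lambda(\mathrm{Err}(v')\setminus\mathrm{Err}(v))\bigr).$$
Its transition matrix $P$ is reversible with respect to $\pi\propto e^{-\mathcal E}$. Let $\nu_s$ be its law after $s$ steps from $w$, and let $\nu$ be the average of $\nu_0,\dots,\nu_{H-1}$. Here $H=\mathrm{poly}(t,T)$ is chosen so that
$$\eta:=\sqrt{2(m+t)/H}+2/H\le1/(100T^2).$$
Reversibility gives $\nu_s(v)\le e^{\mathcal E(w)-\mathcal E(v)}$. Therefore
$$\nu\{v:\mathcal E(v)>\mathcal E(w)+\theta\}\le2^me^{-\theta}\le1/(100T).\tag{5}$$

Now draw $v_0\sim\nu$. Given $v_0$, let $S$ be a Poisson sample whose intensity is $\Lambda$ restricted to $Z\setminus\mathrm{Err}(v_0)$. Let $v_0,v_1,\dots$ be the *frozen walk*, which accepts a proposal exactly when it lies in $V(S)$.

**Lemma B.1.** *The laws of $(v_s,S)$ and $(v_0,S)$ are within total variation distance $s\eta$.*

*Proof.* Let $F_s(v,v')=\nu_s(v)P(v,v')$, let $F$ be the average of $F_0,\dots,F_{H-1}$, and let $\top$ denote transposition. By reversibility,
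$$\mathrm{KL}(F_s\,\|\,F_{s+1}^\top)=\mathrm{KL}(\nu_s\,\|\,\pi)-\mathrm{KL}(\nu_{s+1}\,\|\,\pi).$$
These terms sum to at most $\ln(1/\pi(w))\le m+t$. Apply Pinsker's inequality, average over $s$, and shift the index by one. This gives $\|F-F^\top\|_1\le\eta$.

Let $\Pi$ be the law of a Poisson sample of intensity $\Lambda$, and put $g(v)=\nu(v)e^{\mathcal E(v)}$. The law of $(v_0,S)$ is $g(v)\,\mathbf 1[v\in V(S)]\,\Pi(S)$. One step of the frozen walk changes it in $\ell_1$-norm by at most
$$\sum_{v\sim v'}\frac{|g(v)-g(v')|}{2m}\,e^{-\Lambda(\mathrm{Err}(v)\cup\mathrm{Err}(v'))}=\|F-F^\top\|_1\le\eta,$$
where the sum is over ordered pairs of neighbors. A Markov kernel contracts $\ell_1$-distance, so each later step also changes the law by at most $\eta$. □

### B.2 Most Examples Have an Inexpensive Correction

Let $\nu^*$ be the law of a proposal from a string drawn from $\nu$. Call $v$ *mild* if $\mathcal E(v)\le\mathcal E(w)+2\theta$. Put
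$$Y=\bigl\{z:\ \nu^*\{v:v\text{ is mild and }z\notin\mathrm{Err}(v)\}<p\bigr\}.$$
The next lemma is the only place where the absence of traps is used.

**Lemma B.2.** *$D(Y)\le1/20$.*

*Proof.* Suppose otherwise. Let $S'$ consist of $k=\lfloor A/80\rfloor$ independent draws from $D(\cdot\mid Y)$, independent of $S$ and of the frozen walk. Note that $t/10^5<k\le t/2$.

Consider a step of the frozen walk, at $v$ with proposal $v'$. Let $N_-$ count the terms of $S$ in $\mathrm{Err}(v')$, and let $N_+$ count the terms of $S'$ in $\mathrm{Err}(v)\setminus\mathrm{Err}(v')$. Call the step *bad* if one of the following occurs.

1. $\mathcal E(v)>\mathcal E(w)+\theta$.
2. One of $v,v'$ is mild and is right on some term of $S'$.
3. Event 1 fails, $v'$ is not mild, and $N_+\ge N_-$.

We bound these events at the first step. Event 1 has probability at most $1/(100T)$ by (5). A proposal leaves the string unchanged with probability $1/2$, so $\nu\le2\nu^*$. By the definition of $Y$, event 2 has probability at most $3kp\le1/(100T)$.

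For event 3, fix $v$ and $v'$, and put
$$a=\Lambda(\mathrm{Err}(v')\setminus\mathrm{Err}(v)),\qquad a'=\Lambda(\mathrm{Err}(v)\setminus\mathrm{Err}(v')).$$
The event requires $a-a'=\mathcal E(v')-\mathcal E(v)>\theta$. The count $N_-$ is Poisson with mean $a$. Since $\Lambda\ge AD$, the count $N_+$ is an independent binomial with mean at most $20ka'/A\le a/4$. Hence
$$\Pr[N_+\ge N_-]\le\mathbb E\,2^{N_+-N_-}\le e^{a/4-a/2}\le e^{-\theta/4}\le1/(100T).$$

By Lemma B.1, some one of the first $T$ steps is bad with probability at most $0.03+T^2\eta\le0.04$. Also $\Pr[|S|>t/2]\le1/4$ by Markov's inequality.

Suppose no step is bad. Run hill climbing from $v_0$ on the concatenation of $S$ and $S'$, with the same proposals. We show by induction that it follows the frozen walk and errs on all of $S'$. This holds at the start because events 1 and 2 fail. A mild proposal errs on all of $S'$, so it is accepted exactly when it lies in $V(S)$. Any other proposal has $N_->N_+$, so both processes reject it.

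Thus, with probability at least $0.71$, the sample has size at most $t$ and the error stays equal to $k$ for $T$ steps. The sample is realizable. By averaging, some fixed sample and start contradict the hypothesis of Theorem 1.4. □

### B.3 The Learner

*Proof of Theorem 1.4.* We first describe a learner that knows probabilities under $D$ exactly. It starts with any string $w$ and with $\Lambda=AD$, and it performs $K$ stages of the following form.

1. Draw $J=\lceil5/p\rceil$ independent *candidates* from $\nu^*$ by running the averaged chain. Keep a candidate $v$ with probability $\mathcal E(w)+2\theta+1-\mathcal E(v)$, truncated to $[0,1]$.
2. For $r\ge1$, let $Z_r$ be the set of examples for which candidate $r$ is the first kept candidate that is right. Let $Z_0$ contain the other examples. Choose $r$ with probability $D(Z_r)$.
3. If $r\ge1$, replace $w$ by candidate $r$ and add $B\cdot D(\cdot\mid Z_r)$ to $\Lambda$. If $r=0$, change nothing.

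The learner outputs the final $h_w$, with abstentions replaced by $0$.

*Correctness.* Throughout, $\Lambda(Z)\le A+KB\le t/8$, so Lemma B.2 applies. All mild candidates are kept. Given the past, a stage therefore has $r=0$ with probability at most $1/20+e^{-5}<0.06$.

A kept candidate has energy at most $\mathcal E(w)+3\theta$, and the new $w$ is right on all of $Z_r$. The final energy is therefore at most $A+3\theta K$.

For each fixed string $v$, let $X_j(v)$ be $1$ if stage $j$ has $r=0$, and $D(\mathrm{Err}(v)\mid Z_r)$ otherwise. The sets $Z_r$ partition $Z$, so the conditional expectation of $X_j(v)$ given the past is at least $D(\mathrm{Err}(v))$. Apply the Azuma–Hoeffding inequality and a union bound. Except with probability $(2^m+1)e^{-K/200}<0.01$, at most $0.11K$ stages have $r=0$, and
$$D(\mathrm{Err}(v))\le\frac1K\sum_jX_j(v)+0.05\qquad\text{for every }v.$$
For the final $w$, the stages with $r\ge1$ contribute at most $\mathcal E(w)/B$ to the sum. Hence
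$$D(\mathrm{Err}(w))\le0.11+\frac{A+3\theta K}{BK}+0.05\le0.11+0.075+0.05<\frac14.$$

*Simulation by statistical queries.* Put $\zeta=1/(100JK)$. Except with probability $0.01$, every chosen $Z_r$ with $r\ge1$ has mass at least $\zeta$. In that case, for any set $Z'$, the value $\Lambda(Z')$ can be estimated within $O(t\tau/\zeta)$ from $2K+1$ queries of tolerance $\tau\le\zeta/2$.

The learner uses $D$ only in $\mathrm{poly}(t,T)$ random choices. Their probabilities are either values $D(Z_r)$ or Lipschitz functions of values $\Lambda(Z')$. Implement each choice by comparing a uniform random number with the cumulative probabilities, and use the same numbers in the exact and the simulated runs.

Whatever the oracle answers, the two runs agree unless, in the exact run, one of these numbers falls within the estimation error of a threshold. This has probability at most $\mathrm{poly}(t,T)\,\tau$. So a tolerance of $1/\mathrm{poly}(t,T)$ and $\mathrm{poly}(t,T)$ queries give success probability at least $0.97$. □

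The proof uses only that there are at most $2^m$ strings, and that proposals are symmetric with holding probability at least $1/2$. Theorem 1.4 therefore holds for every such proposal rule.

*Proof of Theorem 1.2.* Statement 1 implies statement 2 by Theorem 1.3. Statement 2 implies statement 3 by Lemma A.4 and Markov's inequality, and statement 3 implies statement 4. Under statement 4, both $m$ and $\log T$ are at most $\mathrm{poly}(n,\log t)$. So some $t=\mathrm{poly}(n)$ satisfies $t\ge Cm(m+\log T)$, and Theorem 1.4 gives statement 1. □

*Proof of Corollary 1.5.* Halfspaces on $\{0,1\}^n$ (Blum et al., 1998) and decision lists (Kearns, 1998) have polynomial statistical query complexity. Decision trees and DNF formulas of size $n$ have complexity $n^{\Omega(\log n)}$, and parities have complexity $2^{\Omega(n)}$ (Blum et al., 1994; Kearns, 1998). The first two assertions follow from Theorem 1.2. If the last one failed, Theorem 1.4 with $T=\lfloor2^{cn}\rfloor$ would bound the complexity of parities by $2^{2Ccn}$, which is false for small $c$. □

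## C RANDOM STARTS AND PAC LEARNING

We convert a PAC learner into a query algorithm, then into a descent on a tree, and finally into a parameterization. Throughout, $S$ is a realizable sample of size at most $t$.

### C.1 Existence Queries

An *existence query* $(R,y)$ asks whether $S$ contains an example $(x,y)$ with $x\in R$. The region $R\subseteq X$ is given by a circuit.

**Lemma C.1.** *For an efficiently PAC learnable class, a randomized algorithm using existence queries finds a circuit consistent with $S$ in time $\mathrm{poly}(n,\log t)$, with probability at least $0.95$.*

*Proof.* Indyk (2001) gives hash functions on $X$, sampled and evaluated in time $\mathrm{poly}(n,\log(1/\delta))$, such that each element of any nonempty $X'\subseteq X$ is the unique minimizer on $X'$ with probability at least $(1-\delta)/|X'|$. Binary search with existence queries finds a minimizer among the sample instances with a given label in a given region. We can therefore draw uniformly from these instances, up to total variation distance $\delta$.

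Put $k=\lfloor\log_2t\rfloor+1$. We cover the positive instances by regions that contain no negative instance. To build one region, start with $R=X$. While $R$ contains a negative instance, run the PAC learner to error $1/(4k)$ on the equal mixture of two uniform distributions: on the uncovered positives in $R$, and on the negatives in $R$. Then intersect $R$ with the set on which the output is $1$.

A successful round removes at least half of the negatives in $R$, and at most a $1/(2k)$ fraction of its uncovered positives. After at most $k$ rounds, $R$ has no negative and retains at least half of the uncovered positives. So $k$ regions cover all positives, and the indicator of their union is consistent with $S$.

There are at most $k^2$ calls to the learner. Make their total failure probability, including the sampling error, at most $0.05$, and halt if any of these bounds is exceeded. □

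### C.2 Queries by Strict Descent

Consider a tree whose nodes carry Boolean hypotheses. A child is *improving* if it has strictly fewer errors on $S$ than its parent. *Random descent* starts at the root and moves to a uniformly random improving child for as long as one exists.

**Lemma C.2.** *For an efficiently PAC learnable class there is an $N$-ary tree of depth $L$, independent of $S$, with $N=\mathrm{poly}(n,t)$ and $L=\mathrm{poly}(n,\log t)$, on which random descent reaches zero error with probability at least $0.9$. The hypothesis of a node can be evaluated from its address in time $\mathrm{poly}(n,t)$.*

*Proof.* Take $|\mathbb F|=O(nt)$, so that there are $N_0=2|\mathbb F|^2$ patches. A node records a state of the algorithm of Lemma C.1 and a hypothesis $g$, initially $0$. Its children depend on the algorithm's next action.

*A coin toss.* The children are all the patches of $g$, each listed equally often for heads and for tails. The coin is then fair.

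*A query $(R,y)$.* This takes two steps. Each step has $N_0$ *fallback* children, namely the patches of $g$. It also has $N_0$ *preferred* children, each listed $M$ times, where $M$ is odd. If some preferred child is improving, descent takes a fallback with probability at most $N_0/M$. Assume for now that this never happens.

In the first step, a preferred child applies a patch and then sets the prediction to $1-y$ on all of $R$. If the true answer is no, this overwriting creates no error, so some preferred child is improving. A fallback therefore ends the query with the correct answer yes.

Otherwise the current hypothesis equals $1-y$ on $R$, and the second step follows. A preferred child now applies a patch only inside $R$. An improving one exists exactly when $R$ contains an example labeled $y$. So a preferred child answers yes, and a fallback answers no.

*The output.* All further descendants carry the algorithm's output.

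Pad every node to $N=(M+1)N_0$ children by equal repetition. Before the output, some child is improving whenever the error is positive, by the property of patches in Section 2.3. So descent either reaches zero error early or completes the simulation. In the latter case it reaches zero error whenever the output is consistent. Taking $M\ge20LN_0$ bounds the probability of any wrong answer by $0.05$. □

### C.3 Descent on the Hypercube

**Lemma C.3.** *For an $N$-ary tree of depth $L$ with $N\ge2$, there is a parameterization with $m=O(L\log(NL))$ bits with the following property. On every sample, hill climbing from a uniform start reaches zero error within $\mathrm{poly}(N,L)$ steps with probability at least that of random descent minus $0.1$. Decoding a string to a node takes time $\mathrm{poly}(N,L)$.*

*Proof.* Let $b=\lceil C'\log(NL)\rceil$ for a large constant $C'$, and let $m=Lb$. Choose greedily $N$ *codewords* in $\{0,1\}^b$ at mutual distance at least $b/4$, one for each child index. This takes time $2^{O(b)}$. A string consists of $L$ blocks of $b$ bits. Its hypothesis is that of the node named by its longest prefix of blocks that are codewords.

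*An ideal process.* The process runs in phases. In phase $j$, the first $j$ blocks name a node reached by strict improvements. If that node has no improving child, the process stops. Otherwise let $I$ be the set of codewords of its improving children. Let $\Omega$ be $\{0,1\}^b$ without the codewords of children that have larger error.

Changes to the first $j$ blocks are rejected. A change to block $j+1$ is accepted exactly when the result lies in $\Omega$. Changes to later blocks are always accepted. The phase ends when block $j+1$ lies in $I$.

Given the coordinates chosen so far and the history of the first $j+1$ blocks, the later blocks are uniform. So block $j+1$ is uniform when its phase starts. We declare failure if it then lies outside $\Omega$, which has probability at most $N2^{-b}$. Otherwise it performs a stationary symmetric walk on $\Omega$, taking each available edge with probability $1/(2m)$.

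Every point of $\Omega$ is joined to a given point of $I$ by a path in $\Omega$ of length at most $b$. Indeed, at distance at least two there are two neighbors closer to the target, and they cannot both be codewords. So the effective resistance to $I$ is at most $b$. By the Green function formula (Lyons & Peres, 2016, Chapter 2), from any start the expected number of visits to any one point before hitting $I$ is at most $2mb$. The expected length of a phase is therefore at most $H=2mb\,2^b$.

*The ideal process is close to hill climbing.* Call a block *near* if it is within distance one of a codeword. A flip in the first $j$ blocks truncates the address to an ancestor of larger error, so hill climbing also rejects it. The two processes thus agree as long as blocks $j+1$ and $j+2$ are never near simultaneously during phase $j$. Block $j+2$ is uniform given the history of block $j+1$. So in each phase this fails with probability at most
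$$\bigl(1+2mb\,N(b+1)\bigr)\,N(b+1)\,2^{-b}.$$

*The ideal process is close to random descent.* Let $\tau^+$ be the first positive time at which the walk on $\Omega$ lies in $I$. By time reversal, the phase ends at $v\in I$ with probability
$$\frac1{|\Omega|}\sum_{s\ge0}\Pr_v[\tau^+>s]=\frac{\mathbb E_v\tau^+}{|\Omega|}.\tag{6}$$

To compare $v,v'\in I$, couple unconstrained walks started from them. For $s_0=mb$ steps keep their difference equal to $v\oplus v'$. Afterwards give them identical updates. Consider the event that all three of the following hold:

- every coordinate of the block is resampled in each of the first two periods of length $s_0$;
- neither walk meets a codeword other than its own start by time $2s_0$;
- neither walk is at its start at any time in $[s_0,2s_0]$.

At any fixed time, an unconstrained walk is at a given point at distance $d$ from its start with probability at most $2^{-d}$. Once every coordinate has been resampled, the walk is uniform. The event therefore fails with probability at most
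$$\delta=2be^{-b}+4s_0N2^{-b/4}+2(s_0+1)2^{-b}.$$

On this event the walks on $\Omega$ agree with the unconstrained ones up to time $2s_0$. They either return to $I$ simultaneously or coalesce before returning. Hence $|\mathbb E_v\tau^+-\mathbb E_{v'}\tau^+|\le\delta(2s_0+H)$. Since $|\Omega|\ge2^{b-1}$, equation (6) shows that the exit law is within $\mathrm{poly}(m)\,N^22^{-b/4}$ of uniform on $I$.

For large $C'$, all these errors sum to at most $0.05$ over the $L$ phases. By Markov's inequality, the ideal process takes more than $20LH=\mathrm{poly}(N,L)$ steps with probability at most $0.05$. □

*Proof of Theorem 1.6.* For an efficiently PAC learnable class, Lemmas C.2 and C.3 give a compact, efficiently evaluable parameterization that never abstains, with success probability at least $0.8$.

Conversely, suppose such a parameterization exists, with success probability at least $1/2$. Since $m\le\mathrm{poly}(n,\log t)$, some $t=\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ satisfies $2^me^{-\epsilon t}\le\delta/2$. Draw $t$ examples. Except with probability $\delta/2$, every consistent string has true error at most $\epsilon$. Running hill climbing from $O(\log(2/\delta))$ independent uniform starts finds a consistent string in polynomial time, except with probability $\delta/2$. Output its hypothesis, with any abstentions replaced by $0$. □
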